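\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\title{\bf How Fast Do Distributed Subgradient Algorithms Leak Their Weights and Subgradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou, Yu and Wang showed that a malicious agent can asymptotically discover the adjacency matrix of the distributed subgradient algorithm, and hence the other agents' subgradients. We determine how many rounds this takes. Consider $n$ agents with scalar estimates, smooth convex objectives and stepsizes $(k+1)^{-\nu}$. As $\eps\to0$, the least number of rounds in which a deterministic attack with bounded messages guarantees accuracy $\eps$ is
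$$\Big(\frac{n}{1+\nu}+O(\sqrt n)\Big)\frac{\log(1/\eps)}{\log\log(1/\eps)}.$$
For the weights of one agent, $O(\sqrt n)$ improves to $O(1)$. On controllable networks, the same order in $\eps$ is attained even if all neighbors must receive the same message. Feedback is essential: messages fixed in advance require $\eps^{-\Omega(1)}$ rounds. Finally, we show that the asynchronous algorithm proposed as a remedy leaks faster. Under random messages, an agent that skips updates reveals its weights, secret update times and subgradients exactly in finite time.
\end{abstract}

{\bf Keywords:} Privacy, distributed optimization, adjacency matrix discovery, minimax complexity.

\section{Introduction}

The distributed subgradient algorithm \cite{NO} minimizes a sum of convex functions, each known to one agent. In every round an agent averages its neighbors' estimates and subtracts a small multiple of its own subgradient. An observer who sees the estimates and knows the weights recovers the subgradient by subtraction. Against an observer who sees all estimates, the weights therefore act as a secret key.

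Most studies of reconstruction give this key to the adversary. Yan et al.\ \cite{Yan} characterized the topologies in which subgradients can then be reconstructed in online learning, and El Mrini et al.\ \cite{ECB} attacked agents that are not the adversary's neighbors. Pasquini et al.\ \cite{PRT} studied active attacks and a method for finding a victim's neighbor set. Farokhi et al.\ \cite{Far} treated quadratic objectives with secret stepsizes.

Lou, Yu and Wang \cite{LYW} considered unknown real weights together with unknown convex objectives. Their malicious agent repeats a fixed sequence of messages and treats the subgradient terms as vanishing noise. Their proof gives an error of order $\alpha_K$ after $K$ rounds, where $\alpha_K$ is the stepsize. They also proposed an asynchronous algorithm with secret update times, and argued informally that it protects the subgradients.

In this paper we ask how long the key lasts against the best attack. For $\alpha_k=(k+1)^{-\nu}$, we show that the optimal error after $K$ rounds decays like
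$$(K!)^{-(1+\nu)/(n+O(\sqrt n))}.$$
The exponent has a simple interpretation. Each row of the matrix has $n-1$ free parameters, and one round can divide the volume of the set of possible rows by about $K^{1+\nu}$. A factor $K^\nu$ comes from the small stepsize. The other factor $K$ comes from a table of about $K$ gradient values, which the attacker builds once on a tiny interval and then reuses. Our lower bound shows that no deterministic attack gains more. We also show that attacks without feedback have only a polynomial rate, and that the asynchronous algorithm of \cite{LYW} loses the key exactly in finite time.

The closest work is \cite{LYW}. We know of no earlier superpolynomial rate or lower bound for this problem. Work on nonlinear network identifiability \cite{VH} concerns uniqueness, and the rates for active identification in \cite{MJR} concern known features and stochastic noise. Several of our tools are borrowed. Cancelling an unknown Lipschitz function by its value at the nearest visited point is the method of Xie and Guo \cite{XG}, and differencing at nearby points is standard for partially linear models \cite{Yat}. Repeatedly amplifying the current estimation error is the idea of feedback coding \cite{SK}. We also use set-membership estimation \cite{MV} and a resisting oracle in the sense of \cite{NY}.

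Section 2 formulates the problem. Section 3 treats the synchronous algorithm, Section 4 treats the asynchronous one, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

\subsection{The Synchronous Algorithm}

There are $n\ge3$ agents. Agents $1,\dots,n-1$ are regular, and agent $n$ is malicious. As in \cite[Section 3]{LYW}, the estimates are real scalars, and the malicious agent is a neighbor of every regular agent and observes all estimates exactly. In round $k$ it sends $u_i(k)$ to agent $i$, so that
\begin{equation}\label{sys}
x(k+1)=Ax(k)+b\circ u(k)-\alpha_kg(x(k)),\qquad \alpha_k=(k+1)^{-\nu}.
\end{equation}
Here $0<\nu\le1$, $\circ$ is the entrywise product, and $g(x)=(g_1(x_1),\dots,g_{n-1}(x_{n-1}))'$, where $g_i$ is the derivative of agent $i$'s objective $f_i$. A prime denotes transposition, $|\cdot|$ is the largest absolute entry, $e_j$ is a coordinate vector, and $\one_S$ is the indicator vector of $S$. The constants $0<\beta<1/n$ and $L,M>0$ are fixed and public.

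\medskip
\noindent{\bf Assumption 1}: The matrix $(A,b)$ is stochastic, and $b_i\ge\beta$ for all $i$.

\noindent{\bf Assumption 2}: Each $g_i$ is nondecreasing and $M$-Lipschitz, and $|g_i|\le L$.
\medskip

An \emph{instance} consists of such $A,b,g$ and an initial state with $|x(0)|\le1$. Messages must satisfy $|u(k)|\le1$. Some bound is needed, since huge messages would make the gradient terms negligible. By induction,
$$|x(k)|\le B:=1+L/\beta\quad\text{for all }k.$$

We will use one fact about convex bodies.

\begin{lem}\label{brunn}
Let $\theta$ be uniform on a convex body $\Theta\subset\mathbb R^p$, $p\ge2$. Let $y$ be affine, with $y(\Theta)$ an interval of length $W>0$. The density of $y(\theta)$ is at most $p/W$ everywhere, and at least $4^{1-p}/W$ on the middle half of $y(\Theta)$.
\end{lem}
\emph{Proof.} By Brunn's theorem \cite{Gar}, the $(p-1)$-th root of the density is concave on $y(\Theta)$. It therefore dominates the piecewise linear function that has the same peak and vanishes at the endpoints. Integrating the $(p-1)$-th power gives the first bound. On the middle half this function is at least a quarter of its peak. Since the largest density is at least $1/W$, the second bound follows. \hfill$\square$

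\subsection{Problem Formulation}

\begin{defn}
An \emph{attack} of length $K$ is a deterministic rule that chooses $u(k)$ from $x(0),\dots,x(k)$ for $k<K$, and then estimates $(A,b)$ from the \emph{record} $x(0),\dots,x(K)$. It is a \emph{broadcast} attack if all components of $u(k)$ are equal, and \emph{open-loop} if the messages are fixed in advance.

Let $K(\eps)$ be the least length of an attack that estimates all entries of $(A,b)$ within $\eps$ on every instance. Define $K_1(\eps)$ likewise for the first row.
\end{defn}

The attack of \cite[Theorem 3.5]{LYW} is broadcast and open-loop. We study two problems.

(i) How does $K(\eps)$ grow, and what is lost by broadcasting or by giving up feedback?

(ii) Do secret update times slow the attacker down?

\noindent Throughout, we write
$$\lambda=\frac{\log(1/\eps)}{\log\log(1/\eps)},\qquad\text{so that}\qquad \frac{\log(1/\eps)}{\log\lambda}=(1+o(1))\lambda .$$
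Limits are taken as $\eps\to0$ with all other parameters fixed. In proofs, $C$, $c$ and the constants in $O(\cdot)$ may depend on $n,\nu,\beta,L,M$, and $\eps$ is assumed sufficiently small.

\section{The Speed of Adjacency Matrix Discovery}

Our main result is the following.

\begin{them}\label{main}
Under Assumptions 1 and 2,
\begin{align*}
\frac{n-1}{1+\nu}-o(1)&\le\frac{K_1(\eps)}{\lambda}\le\frac{n-1}{1+\nu}+\frac6\nu+o(1),\\
\frac{n-1}{1+\nu}-o(1)&\le\frac{K(\eps)}{\lambda}\le\frac{n-1}{1+\nu}+\frac{8\lceil\sqrt n\,\rceil}{\nu}+o(1).
\end{align*}
The attacks also recover, within $\eps$, all subgradients used so far by the agents whose rows they estimate.
\end{them}

Subsections 3.1 and 3.2 prove the upper and lower bounds. Subsections 3.3 and 3.4 consider the two restricted kinds of attack.

\subsection{A Fast Attack}

Put
$$J=\lceil\lambda/\log\lambda\rceil,\qquad \bar\alpha=\alpha_J=\lambda^{-\nu+o(1)},\qquad \sigma=\eps/\lambda^2,\qquad w=J\sigma .$$
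The attacker first waits for $J=o(\lambda)$ rounds, sending zeros. The whole attack will last $O(\lambda)$ rounds, so from then on $c/\lambda\le\alpha_k\le\bar\alpha$.

We say that the network is \emph{parked at level $\eta$} at time $k$ if $|x(k-1)|\le\eta$, $|x(k)|\le\eta$ and $|u(k-1)|\le1/2$. Zero messages give $|x(k+1)|\le(1-\beta)|x(k)|+L\bar\alpha$. Thus $O(\log\lambda)$ rounds of zeros park the network at level $C\bar\alpha$, from any state.

\begin{lem}\label{kick}
Suppose the network is parked at a sufficiently small level $\eta$. One more round suffices to learn $b$ within $C\eta$. Alternatively, for any chosen $j$, two rounds suffice to learn $b_j$ and all $a_{ij}$, $i\ne j$, within $C\eta$.
\end{lem}
\emph{Proof.} Let $v=u(k-1)/\alpha_{k-1}$. Round $k-1$ of (\ref{sys}) gives $\alpha_{k-1}(b\circ v-g(0))=O(\eta)$, and the same holds with any later stepsize. The message $u(k)=\alpha_kv+\one/2$ yields $x(k+1)=b/2+O(\eta)$. The messages $u(k)=\alpha_kv+e_j/2$ and $u(k+1)=\alpha_{k+1}v$ yield
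$$x(k+1)=b_je_j/2+O(\eta),\qquad x_i(k+2)=a_{ij}b_j/2+O(\eta)\quad(i\ne j).$$
Since $b_j\ge\beta$, the claim follows. \hfill$\square$

The diagonal entries follow from the row sums. Parking by zeros and applying Lemma \ref{kick} for each $j$ therefore gives estimates $(\hat A,\hat b)$ with error $O(\bar\alpha)$. These allow much faster parking.

\begin{lem}\label{park}
Given estimates with error $O(\bar\alpha)$, the attacker can park the network at any level $\eta<1$ in $O(\log\lambda)+(2/\nu+o(1))\log(1/\eta)/\log\lambda$ rounds.
\end{lem}
\emph{Proof.} Let $\rho_k=\alpha_k/\alpha_{k-1}$, $\Delta x(k)=x(k)-\rho_kx(k-1)$ and $\Delta u(k)=u(k)-\rho_ku(k-1)$. To aim at a target $y(k+1)$, choose $u(k)$ by
\begin{equation}\label{rule}
\hat b\circ\Delta u(k)=y(k+1)-\rho_kx(k)-\hat A\Delta x(k).
\end{equation}
Subtracting $\rho_k$ times round $k-1$ of (\ref{sys}) from round $k$ gives
\begin{equation}\label{track}
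x(k+1)-y(k+1)=(A-\hat A)\Delta x(k)+(b-\hat b)\circ\Delta u(k)-\alpha_k\big(g(x(k))-g(x(k-1))\big).
\end{equation}
Park at level $C\bar\alpha$ by zeros, and then use (\ref{rule}) with $y=0$. With $m_k=\max\{|x(k)|,|x(k-1)|\}$, we get $|\Delta u(k)|\le Cm_k$ and $|x(k+1)|\le C\bar\alpha m_k$. Hence $m_{k+1}\le m_k$ and $m_{k+2}\le C\bar\alpha m_k$, which gives the stated time. Summing the bounds on $\Delta u$ shows that the messages remain $O(\bar\alpha)$. \hfill$\square$

The attacker now parks at level $\lambda^{-5}$ and applies Lemma \ref{kick}, once for each $j$. This takes $O(\log\lambda)$ rounds. It then parks at level $\sigma\lambda^{-3}$ and measures $b$, which takes $(2/\nu+o(1))\lambda$ rounds. At this point
\begin{equation}\label{rough}
|A-\hat A|\le\lambda^{-4},\qquad |b-\hat b|\le\sigma\lambda^{-2}.
\end{equation}
The next step builds the table of gradient values.

\begin{lem}\label{table}
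In $(2/\nu+o(1))\lambda$ further rounds, the attacker obtains functions $\hat g_i$ with $|\hat g_i-g_i|\le C\sigma$ on $[-w,w]$ for all $i$.
\end{lem}
\emph{Proof.} Park at level $\sigma$. Then use (\ref{rule}) with $y(k)=t_k\sigma\one$, where $t_k$ moves in unit steps from $0$ to $-J$ and then to $J$. This takes $O(J)=o(\lambda)$ rounds.

Suppose $|x-y|\le\sigma$ at times $k-1$ and $k$. Since $1-\rho_k\le1/J$, the vectors $x(k)-x(k-1)$, $\Delta x(k)$ and $\Delta u(k)$ are all $O(\sigma)$. By (\ref{track}), $|x(k+1)-y(k+1)|\le C\bar\alpha\sigma\le\sigma$. So the bound persists, and the messages stay below $1/2+CJ\sigma\le1$.

By (\ref{rough}), the observable vector
\begin{equation}\label{grad}
\big(\hat Ax(k)+\hat b\circ u(k)-x(k+1)\big)/\alpha_k
\end{equation}
differs from $g(x(k))$ by at most $C\lambda(\lambda^{-4}w+\sigma\lambda^{-2})\le\sigma$. Every point of $[-w,w]$ is within $2\sigma$ of a point visited by agent $i$. Let $\hat g_i$ take the value recorded at the nearest such point. \hfill$\square$

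Call an entry $a_{ij}$ \emph{settled} once it is known within $O(\bar\alpha\sigma)$. To settle entries, we move some agents with growing amplitude while holding the others inside $[-w,w]$. Each measurement improves the weights enough to permit the next amplitude, so the same table serves throughout.

\begin{lem}\label{pass}
Let a set $S$ of regular agents be partitioned into classes $S_1,\dots,S_q$. Suppose that for each $i\notin S$ and each $l$, at most one entry $a_{ij}$ with $j\in S_l$ is unsettled. Given (\ref{rough}) and the table, the attacker can settle all $a_{ij}$ with $i\notin S$, $j\in S$ in
$$\Big(\frac{q+1}{1+\nu}+\frac2\nu+o(1)\Big)\lambda$$
rounds, after which (\ref{rough}) still holds.
\end{lem}
\emph{Proof.} For $i\notin S$, let $U_i$ be the set of $j\in S$ with $a_{ij}$ unsettled. Only the estimates of these entries will change. Park at level $\sigma$, and put
$$\Gamma=\frac{J}{\bar\alpha\log\lambda}=\lambda^{1+\nu+o(1)},\qquad R_0=w,\qquad R_{t+1}=\min\{\Gamma R_t,\beta/10\}.$$
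Cycle $t$ consists of $q+1$ rounds with successive targets $y=R_t\one_{S_1},\dots,R_t\one_{S_q},0$. The estimates stay fixed during a cycle, and the messages are defined by
$$\hat b_iu_i(k)=y_i(k+1)-(\hat Ax(k))_i+\alpha_k\begin{cases}\hat g_i(x_i(k)),&i\notin S,\\ \hat g_i(0),&i\in S.\end{cases}$$
We show by induction that throughout cycle $t$,
\begin{equation}\label{inv}
|x_i|\le w\ \ (i\notin S),\qquad |x_j|\le2R_t\ \ (j\in S),\qquad |a_{ij}-\hat a_{ij}|\le\frac{w}{4nR_t}\ \ (j\in U_i).
\end{equation}
This holds at the start of cycle $0$. If it holds in round $k$, then $|\hat b_iu_i(k)|\le4R_t+C\bar\alpha$, so $|u(k)|\le1$. Substitution in (\ref{sys}) gives
\begin{align}
x_j(k+1)&=y_j(k+1)+O(\bar\alpha R_t),&&j\in S,\label{moved}\\
x_i(k+1)&=\sum_{j\in U_i}(a_{ij}-\hat a_{ij})x_j(k)+O(\bar\alpha\sigma),&&i\notin S,\label{held}
\end{align}
with constants independent of $t$. In (\ref{moved}) we used (\ref{rough}) and $|g_j(x_j)-\hat g_j(0)|\le CR_t$. The remainder in (\ref{held}) has four sources. Columns outside $S$ contribute $O(\lambda^{-4}w)$, and the error in $b_i$ contributes $O(\sigma\lambda^{-2})$. The settled entries and the table each contribute $O(\bar\alpha\sigma)$. It follows that $|x_i(k+1)|\le w/2+C\bar\alpha\sigma\le w$ and $|x_j(k+1)|\le2R_t$.

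At the end of the cycle, fix $i\notin S$. For each class $S_l$ that meets $U_i$, take (\ref{held}) at the time $k$ with $y(k)=R_t\one_{S_l}$. By (\ref{moved}), these equations form a square system for $(a_{ij}-\hat a_{ij})_{j\in U_i}$ with the observed matrix $R_t(I+O(\bar\alpha))$. Solving it gives new estimates with error at most
$$\frac{C\bar\alpha\sigma}{R_t}\le\frac{Cw}{R_{t+1}\log\lambda}\le\frac{w}{4nR_{t+1}}.$$
This proves (\ref{inv}) at the start of the next cycle. The first cycle with $R_t=\beta/10$ settles the entries. It ends after at most $2+\log(1/w)/\log\Gamma=(1/(1+\nu)+o(1))\lambda$ cycles. \hfill$\square$

\medskip
\emph{Proof of the upper bounds in Theorem \ref{main}.} Obtaining (\ref{rough}) and the table takes $(4/\nu+o(1))\lambda$ rounds. For the first row, apply Lemma \ref{pass} to $S=\{2,\dots,n-1\}$ with $q=n-2$ singleton classes. This gives the bound on $K_1(\eps)$.

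For the whole matrix, place the regular agents in distinct cells of an $s\times s$ grid, $s=\lceil\sqrt n\,\rceil$. Apply Lemma \ref{pass} to each nonempty horizontal line, with singleton classes. This settles $a_{ij}$ whenever $i$ and $j$ lie on different horizontal lines. Each nonempty vertical line now satisfies the hypothesis of the lemma with $q=1$, and these applications settle the remaining off-diagonal entries. The total length, divided by $\lambda$, is at most
$$\frac4\nu+\frac{n-1+3s}{1+\nu}+\frac{4s}\nu+o(1)\le\frac{n-1}{1+\nu}+\frac{8s}{\nu}+o(1).$$
In both cases the row sums give the diagonal entries, and all errors in the estimated rows are at most $\sigma$. Formula (\ref{grad}) then gives the past subgradients within $C\lambda\sigma\le\eps$. \hfill$\square$

\subsection{The Lower Bound}

We build $g_1$ while the attack runs, adding a small tent function at each point that agent 1 visits. The attacker may return to the support of an earlier tent, so slopes can accumulate. The next lemma limits this accumulation to $O(K\log K)$. The obvious bound $O(K^2)$ would give only $2+\nu$ in place of $1+\nu$.

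\begin{lem}\label{chain}
Let $I_0,\dots,I_{K-1}$ be compact intervals of lengths $\ell_j>0$. Let $z_j$ be a point of $I_j$ farthest from $Z_j=\{z_0,\dots,z_{j-1}\}$, and put $r_j=\frac13\min\{\ell_j,\operatorname{dist}(z_j,Z_j)\}$, with $r_0=\ell_0/3$. Then for every real $x$,
$$\sum_{j:\,|x-z_j|<r_j}\frac{\ell_j}{r_j}\le12K(5+\log_2K).$$
\end{lem}
\emph{Proof.} If $i<j$ both occur in the sum, then $3r_j\le|z_i-z_j|<r_i+r_j$, so $r_j<r_i/2$.

The terms with $\ell_j\le24r_j$ contribute at most $24K$. For any other term, every point of $I_j$ is within $3r_j<\ell_j/8$ of $Z_j$. In particular $\ell_j\le6Kr_j$. The set $I_j\setminus(x-\ell_j/4,x+\ell_j/4)$ has measure at least $\ell_j/2$, so at least $\ell_j/(12r_j)$ points $z_i$ lie within $3r_j$ of it. These points satisfy
$$\ell_j/8\le|z_i-x|\le2\ell_j .$$
Charge the term $\ell_j/r_j$ to them, at most $12$ to each. A point $z_i$ is charged by $j$ only if $|z_i-x|/(12K)\le r_j\le|z_i-x|/3$. Since the radii in the sum at least halve, it is charged at most $1+\log_2(4K)$ times. The sum is therefore at most $24K+12K(3+\log_2K)$. \hfill$\square$

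\medskip
\emph{Proof of the lower bounds in Theorem \ref{main}.} Since $K(\eps)\ge K_1(\eps)$, it suffices to treat the first row. Fix an attack of length $K$, and any pair $(A,b)$ satisfying Assumption 1 with positive entries and $b_1>\beta$. Keep rows $2,\dots,n-1$ fixed, and take $x(0)=0$ and $g_i=0$ for $i\ge2$. Put $p=n-1$. Let
$$\theta=(a_{12},\dots,a_{1,n-1},b_1)'$$
range over a small closed ball $\Theta_0\subset\mathbb R^p$ on which Assumption 1 holds, with $a_{11}$ given by the row sum. Set
$$\mu=\min\Big\{\frac M2,\frac L{2B}\Big\},\qquad \chi=\frac{\mu}{12K(5+\log_2K)},$$
and let $g^0(x)=\mu\max\{-2B,\min\{x,2B\}\}$.

We will choose intervals $I_j\subset[-B,B]$ and points $z_j$ as in Lemma \ref{chain}, starting with $I_0=[0,1]$ and $z_0=0$. Let $\tau_j(x)=\max\{0,1-|x-z_j|/r_j\}$. This tent vanishes on $Z_j$ and outside $[-2B,2B]$. By Lemma \ref{chain}, any function
\begin{equation}\label{tents}
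g_1=g^0+\sum_jc_j\tau_j,\qquad |c_j|\le\chi\ell_j,
\end{equation}
with indices $j<K$ has slope in $[0,2\mu]$ almost everywhere. It equals $g^0$ outside $[-2B,2B]$, so it satisfies Assumption 2.

At stage $k$ we have chosen $I_j,z_j$ for $j\le k$, a convex body $\Theta_k$, and affine functions $c_j(\theta)$, $j<k$, with $|c_j|\le\chi\ell_j$ on $\Theta_k$. The induction hypothesis is that for every $\theta\in\Theta_k$, the instance with row $\theta$ and gradient (\ref{tents}) has $x_1(j)=z_j$ for all $j\le k$. All these instances then share the same record and messages up to time $k$.

Let $y(\theta)$ be the value of $x_1(k+1)$ in such an instance. It is affine in $\theta$. Adding $c_k\tau_k$ to $g_1$ leaves the past unchanged and shifts $x_1(k+1)$ by $-\alpha_kc_k$. So every shift of size at most $t=\chi\alpha_k\ell_k$ is available. Let $W$ be the length of $y(\Theta_k)$.

If $W\le t$, let $I_{k+1}$ be the interval of length $t$ with the same midpoint as $y(\Theta_k)$. If $W>t$, let $I_{k+1}$ be the middle half of $y(\Theta_k)$. Each point of $I_{k+1}$ is the value of $x_1(k+1)$ in some instance, so $I_{k+1}\subset[-B,B]$. Choose $z_{k+1}$ as in Lemma \ref{chain}, and set
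$$\Theta_{k+1}=\{\theta\in\Theta_k:|y(\theta)-z_{k+1}|\le t\},\qquad c_k(\theta)=\frac{y(\theta)-z_{k+1}}{\alpha_k}.$$
In the first case $\Theta_{k+1}=\Theta_k$ and $\ell_{k+1}=t$. In the second case $\ell_{k+1}=W/2$, and $I_{k+1}$ meets $[z_{k+1}-t,z_{k+1}+t]$ in length at least $t/2$. Lemma \ref{brunn} then gives $\vol\Theta_{k+1}\ge4^{1-p}\,\frac{t}{2W}\vol\Theta_k$. In both cases
$$\ell_{k+1}\vol\Theta_{k+1}\ge4^{-p}\chi\alpha_k\,\ell_k\vol\Theta_k>0 .$$
This completes the induction. Multiplying over $k<K$ gives
$$2B\vol\Theta_K\ge(4^{-p}\chi)^K(K!)^{-\nu}\vol\Theta_0 .$$
The attack returns the same estimate for all $\theta\in\Theta_K$. Accuracy $\eps$ therefore forces $\vol\Theta_K\le(2\eps)^p$. Thus $K\to\infty$ as $\eps\to0$, and
$$p\log(1/\eps)\le(1+\nu)K\log K+O(K\log\log K).$$
Hence $K\ge(p/(1+\nu)-o(1))\lambda$. \hfill$\square$

\begin{rem}\label{local}
The lower bound holds even if the attacker knows the other rows, the other objectives and the ball $\Theta_0$. Near the uniform matrix, all column sums of $(A,b)$ are below one, so $(A,b)$ extends to a positive doubly stochastic matrix. The hard instances can thus meet the network assumptions of \cite{LYW}. The added last row is not used in (\ref{sys}) and is not given to the attacker.
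\end{rem}

\subsection{Broadcast Attacks}

Now let $u(k)$ be one scalar sent to all agents. Fix a compact set $\mathcal A$ of pairs satisfying Assumption 1 and the controllability condition of \cite[Theorem 3.5]{LYW},
$$\operatorname{rank}(b,Ab,\dots,A^{n-2}b)=n-1 .$$
Attacks and constants may now depend on $\mathcal A$. Write $\phi(k)=(x(k)',u(k))'\in\mathbb R^n$. Without the gradient terms, and from a fixed state $x(k-n+1)$, the map
\begin{equation}\label{reach}
(u(k-n+1),\dots,u(k))\mapsto\phi(k)
\end{equation}
is affine, and the inverse of its linear part is bounded uniformly on $\mathcal A$.

\begin{them}\label{broadcast}
A broadcast attack of length $O(\lambda)$ estimates $(A,b)$ within $\eps$ on every instance with $(A,b)\in\mathcal A$.

The attack has a free parameter $\omega\in[0,1]$. If the $f_i$ are arbitrary convex functions with subgradients bounded by $L$, then for almost every $\omega$ it still succeeds for all sufficiently small $\eps$.
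\end{them}
\emph{Proof.} The attacker waits $\lceil\lambda\rceil$ rounds and then treats the rows one after another. We describe the attack on the first row $\theta\in\mathbb R^n$.

\emph{The probing sequence.} Let $\eta\le\beta/2$ be a small constant, chosen below. A \emph{sweep} lists all words of length $n$ over $\eta\mathbb Z\cap[-1/2,1/2]$, each preceded by $t$ zeros, where $(1-\beta)^tB\le\eta$. The attacker repeats sweeps, altering each message by at most $\eta/\beta$. We may assume $\alpha_k\le\eta$. By (\ref{reach}) and the bound $|Ax|\le(1-\beta)|x|$, there are $r,C_1>0$, independent of $\eta$, such that during each sweep $\phi(k)$ comes within $C_1\eta$ of every point of $[-r,r]^n$.

\emph{Steering to a grid.} Let $\Xi$ consist of the points of $\eta(\mathbb Z+\omega)$ with absolute value at most $nB+L+1$. Put $\gamma_\xi=g_1(\xi)$ and $\Lambda=\log\lambda$. The only regularity we use is
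\begin{equation}\label{calm}
|d-\gamma_\xi|\le\Lambda|x-\xi|\qquad\text{for all }\xi\in\Xi,\ x\in\mathbb R,\ d\in\partial f_1(x).
\end{equation}
Under Assumption 2 this holds once $\Lambda\ge M$. For a general convex $f_1$, the right derivative is bounded and monotone, hence differentiable almost everywhere. So for almost every $\omega$, (\ref{calm}) holds for all small $\eps$.

The unknown $\vartheta=(\theta,\gamma)$ lies in the box $[0,1]^{n-1}\times[\beta,1]\times[-L,L]^\Xi$, whose dimension $N$ is bounded. The attacker maintains a polytope $\Omega_k$, initially this box, and a target $\xi_k\in\Xi$, initially arbitrary. Define
$$h_k=\max\{|x_1(k)-\xi_k|,\eps\},\qquad \psi_k(\tilde\theta,\tilde\gamma)=\tilde\theta'\phi(k)-\alpha_k\tilde\gamma_{\xi_k}.$$
In round $k$ it picks any $\hat\vartheta\in\Omega_k$. Since $\hat\theta_n\ge\beta$, altering $u(k)$ by at most $\eta/\beta$ makes $\psi_k(\hat\vartheta)$ a point of $\Xi$. This point is $\xi_{k+1}$. The attacker then sets
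$$\Omega_{k+1}=\{\tilde\vartheta\in\Omega_k:|x_1(k+1)-\psi_k(\tilde\vartheta)|\le2\Lambda\alpha_kh_k\}.$$
By (\ref{calm}), $|x_1(k+1)-\psi_k(\vartheta)|\le\Lambda\alpha_kh_k$. Hence $\Omega_k$ contains all points of the box within $c\alpha_k\eps$ of $\vartheta$. In particular,
\begin{equation}\label{floor}
h_k\vol\Omega_k\ge\eps^{2N+1}\qquad\text{for }k\le\lambda^2.
\end{equation}

\emph{Counting misses.} Call time $k$ a \emph{miss} if $h_k>\eps$. Let $W$ be the length of $\psi_k(\Omega_k)$. Then $|x_1(k+1)-\xi_{k+1}|\le W+\Lambda\alpha_kh_k$, and Lemma \ref{brunn} gives $W\vol\Omega_{k+1}\le4N\Lambda\alpha_kh_k\vol\Omega_k$. If $k+1$ is a miss, it follows that
$$h_{k+1}\vol\Omega_{k+1}\le(4N+1)\Lambda\alpha_k\,h_k\vol\Omega_k\le\lambda^{-\nu/2}h_k\vol\Omega_k .$$
Otherwise $h_{k+1}=\eps\le h_k$, and the product does not increase. By (\ref{floor}), there are $O(\lambda)$ misses before time $\lambda^2$. Sweeps have bounded length, so one of the first $O(\lambda)$ sweeps has no miss. The attacker stops after that sweep and picks $(\tilde\theta,\tilde\gamma)$ in its polytope with $\one'\tilde\theta=1$.

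\emph{Accuracy.} Put $\delta=\tilde\theta-\theta$. Throughout that sweep,
$$|\delta'\phi(k)-\alpha_k(\tilde\gamma-\gamma)_{\xi_k}|\le3\Lambda\alpha_k\eps .$$
If two of its rounds $k,l$ have the same target, we can eliminate $\tilde\gamma-\gamma$. Since $\alpha_k/\alpha_l=1+o(1)$, this gives
\begin{equation}\label{pair}
|\delta'(\phi(k)-\phi(l))|\le6\Lambda\alpha_k\eps+o(1)|\delta| .
\end{equation}
As $\one'\delta=0$, some $j\ne1$ has $|\delta_j|\ge|\delta|/n$. Let $Q=\lceil2C_1+3\rceil$. For $v=0,\dots,Q$, choose a round in which $\phi$ is within $C_1\eta$ of $(vr/Q)e_j$. The targets of these rounds have absolute value at most $(C_1+1)\eta$, so they take at most $Q$ values. Two of the rounds therefore share a target. For them, the left side of (\ref{pair}) is at least $(r/(nQ)-2nC_1\eta)|\delta|$. Fix $\eta$ so that this coefficient is positive. Then $|\delta|\le C\Lambda\lambda^{-\nu}\eps\le\eps$. \hfill$\square$

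Theorem \ref{broadcast} improves the error $O(K^{-\nu})$ of \cite{LYW} to $e^{-cK\log K}$ in the same communication model. By Remark \ref{local}, the order $\lambda$ is optimal whenever $\mathcal A$ has an interior point among the stochastic pairs.

\subsection{Open-Loop Attacks}

The attacks above steer an agent back to points it has almost visited. The next lemma shows why such returns are needed.

\begin{lem}\label{perturb}
Consider an instance in which the slope of $g_1$ lies in $[\mu,M-\mu]$ on $[-2B,2B]$, where $\mu>0$. Suppose that $x_1(0),\dots,x_1(K-1)$ have pairwise distances at least $s\in(0,1]$. Let $0<\delta\le\min\{a_{11},\mu s/(4BK)\}$. Then the same messages produce the same record in an instance with weights $a_{11}-\delta$ and $b_1+\delta$.
\end{lem}
\emph{Proof.} For each $k<K$, add to $g_1$ a tent centered at $x_1(k)$, with radius $s/2$ and height $\delta(u_1(k)-x_1(k))/\alpha_k$. This cancels the change of weights in round $k$. The tents do not overlap, and their slopes are at most $4BK\delta/s\le\mu$ in absolute value. So Assumption 2 is preserved. \hfill$\square$

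\begin{them}\label{open}
Let $(A,b)$ satisfy Assumption 1, with all $a_{ii}>0$. There is $c>0$ with the following property. For every $K$ and every message sequence fixed in advance, two instances have the same record up to time $K$, one with weights $(A,b)$ and one in which $b_1$ is larger by $cK^{-5}$. Thus open-loop attacks need $\Omega(\eps^{-1/5})$ rounds.
\end{them}
\emph{Proof.} Define $g^0$ as in Subsection 3.2, now with
$$\mu=\min\{M/2,\ L/(4B),\ \beta/4,\ \min\nolimits_ia_{ii}\}.$$
For $0\le\gamma\le\min\{L,1\}/2$, take $g_i=g^0+\gamma b_i$ and $x(0)=-2\gamma\one$. The estimates stay in the region where $g^0$ is linear. Hence $x(k)=x^0(k)-\gamma\zeta_k$, where $x^0(k)$ does not depend on $\gamma$ and
$$\zeta_0=2\cdot\one,\qquad \zeta_{k+1}=(A-\mu\alpha_kI)\zeta_k+\alpha_kb .$$
The differences $D_k=\zeta_k-\zeta_{k+1}$ satisfy $D_0=b+2\mu\one$ and
$$D_{k+1}=(A-\mu\alpha_kI)D_k+(\alpha_k-\alpha_{k+1})(b-\mu\zeta_{k+1}).$$
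By induction, $D_k\ge0$ and $D_{k+1}\ge\frac\beta2(\alpha_k-\alpha_{k+1})\one$ entrywise. So the first components of $\zeta_0,\dots,\zeta_{K-1}$ are $cK^{-2}$ apart.

For $j<k<K$, the inequality $|x_1(j)-x_1(k)|<s$ therefore confines $\gamma$ to an interval of length at most $CsK^2$. If $s$ is a small multiple of $K^{-4}$, some $\gamma$ avoids all these intervals. Lemma \ref{perturb} completes the proof. \hfill$\square$

\section{Exact Discovery in the Asynchronous Algorithm}

In the algorithm of \cite[Section 4]{LYW}, agent $i$ has secret deterministic update times $\kappa_i(1)<\kappa_i(2)<\cdots$. Let $\theta_i$ be its row of $(A,b)$. Under a broadcast message it computes
\begin{equation}\label{async}
x_i(k+1)=P_X\big(\theta_i'\phi(k)-s_i(k)g_i(x_i(k))\big),
\end{equation}
where $s_i(k)=1/r$ if $k=\kappa_i(r)$, and $s_i(k)=0$ if $k$ is not an update time. Here $P_X$ is the projection onto a compact interval $X$, which we take to contain $[-1,1]$. The following is weaker than the scheduling assumption in \cite{LYW}.

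\medskip
\noindent{\bf Assumption 3}: Every agent updates at least once in each block $[lT,(l+1)T)$, $l\ge0$.
\medskip

A skipped update gives an exact linear equation for the weights. The attacker is not told which rounds are skipped, but random messages let it find them.

\begin{them}\label{exact}
Consider (\ref{async}) under Assumptions 1--3, with $(A,b)\in\mathcal A$. Let the messages $u(k)$ be independent and uniform on $[-1/2,1/2]$. There is $k_0$, depending only on $n,\beta,L,M,T$ and $\mathcal A$, such that the following hold almost surely for every agent $i$ that skips at least one round in each block.

(a) The record and messages up to time $k_0+n(n+2T)$ determine $\theta_i$ exactly.

(b) Suppose also that $g_i$ has at most one zero in $X$, and does not vanish at $x_i(0)$ or at the endpoints of $X$. From that time on, the attacker knows all past update times of agent $i$. It also knows exactly the subgradient of each past update whose result is interior to $X$, which includes all updates after $k_0$.
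\end{them}
\emph{Proof.} Assumption 3 gives $s_j(k)\le T/k$ for all $j$ and $k\ge1$. With $m_k=\max\{|x(k)|-1/2,0\}$, every argument of $P_X$ has absolute value at most $1/2+(1-\beta)m_k+LT/k$. Hence $m_k\to0$ uniformly over the messages, and from some time $k_0$ on these arguments lie in $(-1,1)$.

For $k\ge k_0+n$, the gradient terms change the map (\ref{reach}) by a map with Lipschitz constant $O(T/k_0)$. After enlarging $k_0$, the perturbed map has a Lipschitz inverse, so preimages of null sets are null. Thus $\phi(k)$ has a density conditionally on $u(0),\dots,u(k-n)$.

Define the observable affine sets
$$H_k=\{\theta\in\mathbb R^n:\ \one'\theta=1,\ \theta'\phi(k)=x_i(k+1)\}.$$
Fix $\theta\ne\theta_i$ with $\one'\theta=1$, and let $k\ge k_0+n$. The event $\theta\in H_k$ means that
$$(\theta_i-\theta)'\phi(k)=s_i(k)g_i(x_i(k)).$$
The vector $\theta_i-\theta$ sums to zero, so it has a nonzero coordinate other than the $i$-th. By Fubini's theorem, this equation confines $\phi(k)$ to a null set. Its conditional probability is therefore zero.

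Call rounds $k_1<\dots<k_n$ \emph{spaced} if $k_1\ge k_0+n$ and $k_{l+1}-k_l\ge n$ for all $l$. For such rounds, put $V_0=\{\theta:\one'\theta=1\}$ and $V_l=V_{l-1}\cap H_{k_l}$. The affine set $V_{l-1}$ is determined by $u(0),\dots,u(k_l-n)$. If it contains a point other than $\theta_i$, choose one measurably. Almost surely that point is not in $H_{k_l}$, so $V_l$ is empty or has smaller dimension. Since $\dim V_0=n-1$, we obtain $V_n\subset\{\theta_i\}$ almost surely. This holds simultaneously for the countably many spaced tuples.

On the other hand, $\theta_i\in H_k$ at every skipped round, and any $2T$ consecutive rounds contain one. So a spaced tuple with $V_n\neq\emptyset$ occurs before time $k_0+n(n+2T)$. The attacker searches for such a tuple and reads off $\theta_i$. This proves (a).

For $k\ge1$, the law of $x_i(k)$ has no atom in the interior of $X$, because $b_i>0$. Under the hypothesis of (b), almost surely $g_i(x_i(k))\ne0$ for all $k$. The average $\theta_i'\phi(k)$ is interior to $X$, so $k$ is an update time if and only if $x_i(k+1)\ne\theta_i'\phi(k)$. Counting these times gives the index $r$ of each update. If $x_i(k+1)$ is interior to $X$, the subgradient is $r(\theta_i'\phi(k)-x_i(k+1))$. \hfill$\square$

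\begin{rem}
Under the same random messages, the estimates $x_1(k)$ of the synchronous algorithm (\ref{sys}) are almost surely distinct. If $a_{11}>0$ and $g_1$ is as in Lemma \ref{perturb}, then no finite record determines the weights exactly. In this sense, skipping updates makes the algorithm less private. The search over tuples in the proof resembles the enumeration of secret stepsizes in \cite{Far}, where the objective is quadratic.
\end{rem}

\section{Conclusion}

Discovering the adjacency matrix of the synchronous subgradient algorithm takes $\Theta(\log(1/\eps)/\log\log(1/\eps))$ rounds, with leading constant $n/(1+\nu)$ for large networks. Broadcasting preserves this order on controllable networks, while open-loop attacks need polynomially many rounds in $1/\eps$. Secret update times allow exact discovery in finite time. These results concern scalar estimates observed without rounding. We have not determined the lower-order term in $n$, or the best constants for broadcast attacks, randomized attacks and vector estimates.

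\end{document}
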